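# When Personalization Leaves People Out: Certifying and Measuring Who Benefits

Claude

*Autonomous unpublished manuscript*

## Abstract

People who give personal attributes to a model expect better predictions and explanations in return. Known lower bounds show that this is hard to verify for all $2^k$ groups defined by $k$ binary attributes. They hide the harm in a single group, however, and leave open whether an audit can vouch for nearly everyone. We answer this question for every dataset. For arbitrary group sizes and population shares, one explicit sum determines, up to constant factors, whether a gain of $\epsilon$ for everyone can be distinguished from no gain for a share $\delta$ of the population. A companion sum determines whether that share can be estimated. With equal groups, certification takes
$$\Theta\left(\frac{\log(1/\delta)}{\sqrt\epsilon}+\frac{\log^4(1/\delta)}{\epsilon^2k^3}\right)$$
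samples per group. When all shares are small we obtain the exact threshold: with $m$ samples per group, a share $\operatorname{sech}^2(m\operatorname{artanh}\sqrt\epsilon)$ can be left out undetected, and no more. Our audits need only a second moment, so they cover prediction and explanation in both classification and regression.

## 1 Introduction

Clinical risk models often request attributes such as age, sex, or the results of costly assessments. Using these attributes can improve a model on average while making it worse for some groups (Suriyakumar et al., 2023). It can also change the quality of explanations while leaving accuracy intact (Cornelis et al., 2026). A practitioner therefore needs evidence about who benefits.

Such evidence appears to be expensive. Monteiro Paes et al. (2022) and Cornelis et al. (2026) study tests of whether every group gains at least $\epsilon$. In classification, their bounds demand on the order of $k/\epsilon^2$ samples in each of $2^k$ groups. At $\epsilon=0.01$, fewer than twenty attributes exhaust the world's population.

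The populations behind these bounds differ in one group out of $2^k$. A practitioner might accept uncertainty about one person in a million, but not about one in three, and the existing theory does not separate these cases. This leads to our question: *given a dataset, how much of the population can personalization leave out before some audit notices?*

**Contributions.**

1. We find the exact share that can be hidden when the population consists of many small groups. We also find the exact exponent of the sample size under random sampling (Section 4).
2. Our main result, Theorem 5.1, gives matching upper and lower bounds for every choice of group sizes, shares, $\epsilon$ and $\delta$. It treats both certifying that few people are left out and measuring how many are.
3. We derive tight sample complexities for balanced datasets, and for small gains when shares are unknown (Section 5.2). At fixed $\delta$ and small $\epsilon$, the optimal audit saves a factor $k^3$ over examining groups separately.

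Overall, an audit can certify that most people benefit from data that cannot show a benefit for any particular group. The total sample size nevertheless remains exponential in $k$.

## 2 Related Work

**Theory.** Monteiro Paes et al. (2022) introduced the benefit of personalization and proved a testing lower bound. Cornelis et al. (2026) extended it to unequal groups, continuous costs and explanation metrics. Their test is the endpoint of ours at which $\delta$ is the share of the smallest group. Zhang et al. (2026) certify model upgrades through separate confidence bounds for each slice. Li and Brunskill (2026) test the aggregate value of personalized interventions.

**Populations of Parameters.** Tian et al. (2017) and Vinayak et al. (2019) learn the distribution of the biases of many coins in Wasserstein distance. Within their range of validity, these results solve our balanced problems with about $1/(\epsilon\delta)+1/(\epsilon^2\delta^2k)$ samples per group. We show that the true dependence on $\delta$ is polylogarithmic, and that certification has different exponents in $\epsilon$ and $k$. Brennan et al. (2020) give conservative estimates of the fraction of effects above a threshold. Lee and Valiant (2021) solve an adaptive version with an unlimited supply of coins. To our knowledge, no matching characterization for arbitrary sizes, shares and tolerances was known.

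**Techniques.** We use the polynomial method of Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2019). One-sided moment matching appears in Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The latter's lower bound for testing a Gaussian orthant corresponds to our term $1/(\epsilon^2k^3)$ at constant $\delta$. Their upper bound lacks the factor $k^{-3}$. Our collision argument follows Raskhodnikova et al. (2009).

**Link to Fairness.** Monteiro Paes et al. (2024) relax worst-group fairness to a tail average, which reduces the sample size to the square root of the number of groups. Their fair hypothesis gives every group the same performance. Personalization allows groups to gain different amounts, and Theorem 4.2 shows that this removes most of the saving.

## 3 Background: Benefit of Personalization Framework

Fix a generic model $h_0$, a personalized model $h_p$, and a cost. The cost may be a prediction loss or an explanation metric such as sufficiency or incomprehensiveness. The *individual benefit* $B$ is the cost of $h_0$ on a record minus the cost of $h_p$.

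There are $d=2^k$ groups. In group $j$, the benefit has an unknown law with mean $\mu_j$, the group's gain. The benefit of personalization is $\gamma=\min_j\mu_j$. We assume only that, after scaling the cost, $\mathbb E[B^2]\le1$ in each group.

**Data.** Groups are sampled independently. In the *fixed design* used by Cornelis et al., group $j$ supplies $m_j\ge0$ independent draws. In the *random design*, it supplies a Poisson number of draws with mean $m_j>0$.

Each group has a known share $w_j>0$, with $\sum_jw_j=1$. Shares may come from a census or be the proportions in the dataset. Corollary 5.3 treats unknown shares.

**Definition 3.1 (Share left out).** For $\epsilon>0$, let
$$W_0=\sum_jw_j\mathbf 1\{\mu_j\le0\},\qquad W_\epsilon=\sum_jw_j\mathbf 1\{\mu_j<\epsilon\}.$$

**Definition 3.2 (Certification).** We test $H_0:W_0\ge\delta$ against $H_1:\gamma\ge\epsilon$. The minimax error over tests $\Psi$ is
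$$P_e^{\rm cert}(\epsilon,\delta)=\inf_\Psi\tfrac12\Big(\sup_{H_0}\Pr(\Psi=1)+\sup_{H_1}\Pr(\Psi=0)\Big).$$

**Definition 3.3 (Measurement).** We estimate the share left out, allowing gains in $(0,\epsilon)$ to be counted either way. Taking the supremum over all populations,
$$P_e^{\rm meas}(\epsilon,\delta)=\inf_{\hat W}\sup\Pr\big(\hat W\notin[W_0-\delta,\;W_\epsilon+\delta]\big).$$

*Remark.* Our lower bounds use only benefits in $\{-1,1\}$. They apply to any models and cost for which each group admits one record with $B=1$ and one with $B=-1$. Supporting the data on those records shows that access to features and labels does not help.

## 4 Impact of Group Sizes on the Share That Can Be Hidden

We begin with populations made of many small groups, where the answer is exact. Fix $\epsilon\in(0,1)$ and write $\tau=\operatorname{artanh}\sqrt\epsilon$. Proofs are in Appendix B.

**The Hidden Share Has a Closed Form.**

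**Theorem 4.1.** *In the fixed design, let*
$$U=\sum_jw_j\operatorname{sech}^2(m_j\tau),\qquad \omega=\sum_jw_j^2.$$
*For every $\eta>0$:*

1. *If $\delta\le U-\eta$, then $P_e^{\rm cert}(\epsilon,\delta)\ge\frac12-\frac12e^{-2\eta^2/\omega}$.*
2. *If $\delta\ge U+\eta$, then $P_e^{\rm cert}(\epsilon,\delta)\le K\omega$, where $K$ depends only on $\epsilon$ and $\eta$.*

As the largest share tends to zero, the error therefore drops from $1/2$ to $0$ at $\delta=U$, whatever the group sizes.

**Example 1.** Suppose each group has two samples of a $\pm1$ benefit, and group gains are drawn independently. In one population, the gain is $0.1$ with probability $10/11$ and $1$ otherwise. In another, it is $0$ with probability $81/121$ and $0.55$ otherwise. Both gain distributions have mean $2/11$ and second moment $1/10$, so the datasets have identical laws. Everyone benefits in the first population, while about two thirds gain nothing in the second.

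**Most Groups Need Not Be Observed.** Under random sampling, the few groups that appear several times are representative of the rest.

**Theorem 4.2.** *Let the attributes be independent Bernoulli$(\pi)$ variables, each with entropy $\mathsf h>0$ bits, and use the random design with $m_j=Nw_j$. Fix $\delta\in(0,1)$ such that $\operatorname{arcosh}(\delta^{-1/2})/\tau$ is not an integer, and let $q$ be its ceiling. As $k\to\infty$, the sample size needed for $P_e^{\rm cert}(\epsilon,\delta)\le1/4$ is*
$$N^*=2^{k\mathsf h(1-1/q)+O(\sqrt k)}.$$
*For $\pi=1/2$ it is $\Theta(d^{1-1/q})$. The implied constants depend on $\epsilon,\delta,\pi$.*

## 5 Testing and Measuring the Share Left Out

Section 4 holds $\epsilon$ and $\delta$ fixed while the groups become small. We now remove these restrictions.

### 5.1 Validity of Audits on Any Dataset

For each group, put
$$a_j=\min\{1,w_j/\delta\},\qquad \kappa_j=1+\log(1/a_j).$$
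About $1/a_j$ groups of this share are needed to make up $\delta$. Informally, their pooled data reveal $r_j$ moments of the gains lying within $b_j$ of zero, where:

| Case | $b_j$ | $r_j$ |
|---|---|---|
| $m_j\ge\kappa_j$, either design | $\sqrt{\kappa_j/m_j}$ | $\kappa_j$ |
| $m_j<\kappa_j$, fixed design | $1$ | $m_j$ |
| $m_j<\kappa_j$, random design | $1$ | $\kappa_j/\log(e\kappa_j/m_j)$ |

Set $\beta=1/2$ for certification and $\beta=1$ for measurement, and define
$$\psi_j(\epsilon)=\max\Big\{m_j\epsilon^2,\;r_j(\epsilon/b_j)^\beta\Big\},\qquad \Lambda(\epsilon,\delta)=\sum_ja_je^{-\psi_j(\epsilon)}.$$
The first term in $\psi_j$ is the evidence from group $j$ alone. The second is the evidence from pooling.

**Theorem 5.1.** *For every $\alpha\in(0,1/2)$ there is a constant $C$, depending only on $\alpha$, such that the following holds for both tasks, both designs, all $(w_j,m_j)_j$, and all $\epsilon,\delta\in(0,1]$.*

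1. *If $\Lambda(\epsilon,\delta)\le1/2$, then $P_e(C\epsilon,\delta)\le\alpha$.*
2. *If $\Lambda(\epsilon,\delta)>1/2$, then $P_e(\epsilon/C,\delta/25)\ge1/2-\alpha$.*

The proof is in Appendix C. Every dataset falls into one of the two cases, and $\Lambda$ can be computed before any outcome is collected. The audit in part 1 is an explicit weighted sum of one statistic per group. In part 2, the groups left out are strictly harmed, with $\mu_j\le-\epsilon/C$.

### 5.2 Practical Considerations: Attributes, Sample Size, and Gain

Below, $\epsilon_0>0$ is a small absolute constant, $\asymp$ hides absolute constants, and the target error is $1/4$. Proofs are in Appendix D.

**Corollary 5.2 (Balanced datasets).** *Consider the fixed design with equal shares and sizes. Let $\epsilon\le\epsilon_0$, $2^{-k}\le\delta\le1/25$ and $L=\log(1/\delta)$. The necessary and sufficient numbers of samples per group are*
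$$m^{\rm cert}\asymp\frac L{\sqrt\epsilon}+\frac{L^4}{\epsilon^2k^3},\qquad m^{\rm meas}\asymp\frac L\epsilon+\frac{L^2}{\epsilon^2k}.$$

At $\delta=2^{-k}$ both are of order $k/\epsilon^2$, in agreement with the classification bound of Cornelis et al. At fixed $\delta$ the dependence on $k$ reverses, and more attributes mean fewer samples per group. For comparison, classifying each group separately with error $\delta$ takes order $L/\epsilon^2$ samples.

**Corollary 5.3 (Unknown shares).** *Suppose $N$ individuals are drawn independently from a population with arbitrary unknown shares. For $\delta\le1/50$ and $\epsilon\le\epsilon_0/k^2$, the worst-case sample complexity of certification is*
$$N^{\rm cert}\asymp\frac{2^k}{\delta\epsilon^2k^3}.$$

## 6 Case Study: Auditing the Whole World

We revisit the thought experiment of Monteiro Paes et al. (2022), with $8\times10^9$ records and $\epsilon=0.01$.

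**Insight: A precise average can conceal a majority.** With $k=30$ attributes, a balanced dataset has seven records per group. The average benefit has standard error below $1.2\times10^{-5}$, yet $U>0.632$. By Theorem 4.1, no audit does appreciably better than guessing between "everyone gains $0.01$" and "at least 63% gain nothing."

**Insight: Tolerance leaves the exponential barrier in place.** For $\delta=0.05$, Theorem 4.2 gives $q=22$. Random sampling from equal groups thus needs order $d^{21/22}$ records. A square-root sample size becomes possible only for $\delta$ around $0.96$ or larger.

**Insight: Certifying is cheaper than measuring.** At fixed $\delta$ and small $\epsilon$, the gap is a factor $k^2$. Certification only needs to recognize gains that all lie on one side of a threshold, and polynomials resolve the end of an interval more finely than its interior.

## Concluding Remarks

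We determined how much of a population an audit of personalization can vouch for. The answer holds up to constants for every dataset and is exact for many small groups. It applies to any prediction or explanation cost with a bounded second moment.

**Limitations & Future Work.** Our upper-bound constants are large, and we make no claim of numerical savings on present clinical datasets. The lower bounds need not apply to an auditor who knows a parametric form for the benefits or can choose groups adaptively. Corollary 5.3 does not cover $\epsilon>\epsilon_0/k^2$.

## A Auxiliary Lemmas

A *sample of size $n$* means $n$ draws in the fixed design and Poisson$(n)$ draws in the random design. For a prior $\nu$ on $[-1,1]$, let $Q_\nu$ be the law of a group's data when $\mu\sim\nu$ and $B\in\{-1,1\}$ has mean $\mu$.

Let $T_q$ be the Chebyshev polynomial. Since $T_q(\cosh x)=\cosh qx$, for $0<\lambda<1$ we have
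$$T_q\Big(\frac{1+\lambda}{1-\lambda}\Big)=\cosh(2q\operatorname{artanh}\sqrt\lambda)=2\cosh^2(q\operatorname{artanh}\sqrt\lambda)-1.\tag{1}$$
We use the classical growth bounds of Chebyshev and Bernstein. A polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_q(|y|)$ at real $|y|>1$, and by $(2|z|+1)^q$ at complex $z$.

For $0<\epsilon<v$, define
$$f_{q,v}(x)=\frac{1+T_q\big((v+\epsilon-2x)/(v-\epsilon)\big)}{1+T_q\big((v+\epsilon)/(v-\epsilon)\big)}.$$
Because $|T_q|\le1$ on $[-1,1]$ and $T_q$ is nondecreasing on $[1,\infty)$,
$$f_{q,v}(x)\ge\mathbf 1\{x\le0\}\ \text{ for }x\le v,\qquad f_{q,v}\le\operatorname{sech}^2\big(q\operatorname{artanh}\sqrt{\epsilon/v}\big)\ \text{ on }[\epsilon,v].\tag{2}$$

**Lemma A.1 (Unbiased estimation).** *Let $f$ be a polynomial of degree at most $q$, with $q\le n$ in the fixed design. A sample of size $n$ gives an unbiased estimator $\hat f$ of $f(\mu)$ with*
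$$\mathbb E\hat f^2\le c_0^2+\sum_{i=1}^qc_i^2(i/n)^i,\qquad c_i=f^{(i)}(\mu)/i!.$$

*Proof.* In the fixed design, replace each monomial $x^i$ by the average, over $i$-subsets of the sample, of the product of the benefits. Expanding around $\mu$ gives $\hat f=\sum_ic_iV_i$, where $V_i$ is the same average formed from $B-\mu$. The $V_i$ are orthogonal, $V_0=1$, and $\mathbb EV_i^2\le\binom ni^{-1}\le(i/n)^i$.

In the random design, replace $x^i$ by $i!$ times the coefficient of $z^i$ in $\prod_l(1+zB_l/n)$. Again $\hat f=\sum_ic_iV_i$, now with
$$F(z)=e^{-z\mu}\prod_l(1+zB_l/n)=\sum_iV_iz^i/i!.$$
The Poisson generating function gives $\mathbb E[F(z)F(z')]=\exp(zz'\mathbb E[B^2]/n)$. So the $V_i$ are orthogonal, $V_0=1$, and $\mathbb EV_i^2\le i!/n^i\le(i/n)^i$. ∎

**Lemma A.2 (Median of means).** *For $t\in(0,1]$, a sample of size $n$ gives an estimator with $\Pr(|\hat\mu-\mu|>t)\le e^{1-nt^2/64}$.*

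*Proof.* Let $K=\lfloor nt^2/64\rfloor$; the case $K=0$ is trivial. Splitting or thinning the sample gives $K$ independent unbiased estimates, each of variance at most $2K/n$. Each errs by more than $t$ with probability at most $1/32$. Their median does so with probability at most $2^K32^{-K/2}\le e^{-K}$. ∎

**Lemma A.3 (Polynomials).** *There are absolute constants $C_0,c_0>0$ with the following property. Let $0<\epsilon\le t$, let $q\ge0$ be an integer, and put $\xi=C_0e^{-c_0q(\epsilon/t)^\beta}$. Some polynomial $f$ of degree at most $q$ satisfies:*

- *$f(x)\ge\mathbf 1\{x\le0\}-\xi$ on $[-3t,3t]$, and $f\le\xi$ on $[\epsilon,3t]$;*
- *$f\le1$ on $[-3t,3t]$ if $\beta=1$;*
- *$|f(z)|\le13^q$ for complex $|z|\le4t$.*

*Proof.* For $\beta=1/2$, take $f_{q,3t}$ and use (2). On $|z|\le4t$ the argument of $T_q$ has modulus at most $6$, which gives the last claim.

For $\beta=1$ we follow Diakonikolas et al. (2010). Consider the function equal to $5/6$ left of $0$, equal to $1/6$ right of $\epsilon$, and linear in between. By Jackson's theorem, a polynomial $R$ of degree $O(t/\epsilon)$ approximates it within $1/6$ on $[-3t,3t]$. With $\ell=\lfloor q/\deg R\rfloor$, take the polynomial
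$$f(x)=\Pr\big(\mathrm{Bin}(\ell,R(x))\ge\ell/2\big).$$
It maps $[-3t,3t]$ into $[0,1]$. By Hoeffding's inequality its error outside $(0,\epsilon)$ is at most $e^{-\ell/18}$. Bernstein's growth bound gives the last claim. ∎

**Lemma A.4 (Priors).** *Let $q\ge0$ be an integer.*

1. *For $x_0<u<v$, there are priors $\nu_1$ on $[u,v]$ and $\nu_0$ on $\{x_0\}\cup[u,v]$ with the same first $q$ moments and $\nu_0(\{x_0\})=\operatorname{sech}^2(q\operatorname{artanh}\sqrt\lambda)$, where $\lambda=(u-x_0)/(v-x_0)$.*
2. *For $0<u<v$, there are priors on $I=[-v,-u]\cup[u,v]$ with the same first $q$ moments and $\nu_0([-v,-u])-\nu_1([-v,-u])\ge e^{-2q\operatorname{artanh}(u/v)}$.*

*Proof.* For part 1, map $[u,v]$ affinely onto $[-1,1]$ so that $x_0$ goes to $y=(1+\lambda)/(1-\lambda)$. Let $1=y_0>\dots>y_q$ be the extremal points of $T_q$. Lagrange interpolation gives $f(y)=\sum_i\ell_if(y_i)$ whenever $\deg f\le q$, where $\ell_i$ has sign $(-1)^i=T_q(y_i)$. Hence $\sum\ell_i=1$ and $\sum|\ell_i|=T_q(y)$.

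Let one measure put mass $\ell_i$ at $y_i$ for even $i$. Let the other put mass $|\ell_i|$ at $y_i$ for odd $i$, and mass $1$ at $y$. They have the same first $q$ moments and the same total mass $(1+T_q(y))/2$. Normalize and apply (1).

For part 2, let $\Delta\in(0,1]$ be the uniform distance on $I$ from $\operatorname{sgn}$ to the polynomials of degree at most $q$. By symmetry, a best approximant $f$ can be taken odd. Write $f(x)^2=R(x^2)$, so that $\deg R\le q$ and $R(0)=0$. The polynomial $(1+\Delta^2-R)/(2\Delta)$ is bounded by $1$ on $[u^2,v^2]$ and equals $(\Delta+\Delta^{-1})/2$ at zero. Chebyshev's growth bound and (1) give $\Delta\ge e^{-2q\operatorname{artanh}(u/v)}$.

By Hahn–Banach, some signed measure on $I$ of total variation $2$ annihilates all polynomials of degree at most $q$ and integrates $\operatorname{sgn}$ to $2\Delta$. Its positive and negative parts are the required $\nu_1$ and $\nu_0$. ∎

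**Lemma A.5 (Indistinguishability).** *Let $\nu_0,\nu_1$ be priors on $[-b,b]\subseteq[-1,1]$ with the same first $q$ moments. Conditional on at most $q$ draws, $Q_{\nu_0}$ and $Q_{\nu_1}$ coincide. For a sample of size $m$,*
$$\mathrm{TV}(Q_{\nu_0},Q_{\nu_1})^2\le\sum_{i>q}(mb^2)^i/i!.$$

*Proof.* Given $n$ draws, the density of $Q_\nu$ with respect to fair coins is $\sum_{S\subseteq[n]}\big(\int\mu^{|S|}d\nu\big)\prod_{l\in S}B_l$. This proves the first claim. Cauchy–Schwarz and Parseval bound the squared conditional distance by $\sum_{i>q}\binom nib^{2i}$. Average over $n$, using $\mathbb E\binom ni\le m^i/i!$. ∎

## B Proofs for the Exact Thresholds

### B.1 Proof for Theorem 4.1

**Lower bound.** In group $j$, use Lemma A.4(1) with $(x_0,u,v)=(0,\epsilon,1)$ and $q=m_j$, independently across groups. By Lemma A.5, the two product priors give the same law of the data. One is supported on $H_1$. Under the other, $\mathbb EW_0=U$, and Hoeffding's inequality gives $\Pr(W_0<\delta)\le e^{-2\eta^2/\omega}$. The two worst-case errors of any test therefore sum to at least $1-e^{-2\eta^2/\omega}$.

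**Upper bound.** Choose an integer $\bar q$ with $\operatorname{sech}^2(\bar q\tau)\le\eta/2$, and let $q_j=\min\{m_j,\bar q\}$. Let $Z_j$ be the estimator of $f_{q_j,1}(\mu_j)$ from Lemma A.1.

By (2), the statistic $\sum_jw_jZ_j$ has mean at least $\delta$ under $H_0$, and at most $U+\eta/2\le\delta-\eta/2$ under $H_1$. Only $\bar q+1$ polynomials occur and $|\mu_j|\le1$, so its variance is $O_{\epsilon,\eta}(\omega)$. Threshold at $\delta-\eta/4$ and apply Chebyshev's inequality. ∎

### B.2 Proof for Theorem 4.2

Choose $\eta>0$ with
$$\operatorname{sech}^2(q\tau)+2\eta\le\delta\le\operatorname{sech}^2((q-1)\tau)-2\eta.$$
Put $D=2^{k\mathsf h}$. The log-share of a random individual's group is a sum of $k$ independent terms. By Chebyshev's inequality, there is a set $\mathcal T$ of groups, of total share at least $1-\eta$, on which $1/(GD)\le w_j\le G/D$ with $G=2^{O(\sqrt k)}$. For $\pi=1/2$ we may take $G=1$.

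**Upper bound.** Let $Z_j$ estimate $f_{q,1}(\mu_j)$ on $\mathcal T$, and set $Z_j=1$ elsewhere. The mean of $\sum_jw_jZ_j$ is at least $\delta$ under $H_0$ and at most $\delta-\eta$ under $H_1$. By Lemma A.1, its variance is at most a constant times
$$\sum_{j\in\mathcal T}w_j^2\big(1+(Nw_j)^{-q}\big)\le G/D+N^{-q}(GD)^{q-1}.$$
Hence a large constant multiple of $(GD)^{1-1/q}$ samples suffices.

**Lower bound.** On $\mathcal T$, use the priors of Appendix B.1 with $q-1$ matching moments. Elsewhere set $\mu_j=\epsilon$. One prior is supported on $H_1$. Under the other, $\mathbb EW_0\ge\delta+\eta$ and $\operatorname{Var}W_0\le G/D$, so $H_0$ holds with probability tending to one.

The data laws coincide unless some group in $\mathcal T$ has at least $q$ draws. That event has probability at most $\sum_{\mathcal T}(Nw_j)^q\le N^q(G/D)^{q-1}$. So the error exceeds $1/4$ whenever $N$ is below a small constant multiple of $(D/G)^{1-1/q}$. ∎

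## C Proof for Theorem 5.1

We drop the index $j$ when treating one group.

### C.1 Upper bound

Write $I_-=\mathbf 1\{\mu\le0\}$ and $I_+=\mathbf 1\{\mu<\epsilon\}$.

**Lemma C.1.** *There are absolute constants $C_1,c_1>0$ such that, with $\zeta=C_1e^{-c_1\psi(\epsilon)}$, each group admits a statistic $Z$ of one of two types.*

- *Type I: $Z\in\{0,1\}$ and $\Pr(Z\notin[I_-,I_+])\le\zeta$.*
- *Type II: $a<1$, $a\operatorname{Var}Z\le\zeta$ and $\mathbb EZ\ge I_--\zeta$. Moreover, $\mathbb EZ\le I_++\zeta$ whenever $\beta=1$ or $\mu\ge\epsilon$.*

*Neither the statistic nor its type depends on the unknown law.*

*Proof.* If $\psi\le2$, take $Z=0$ and choose $C_1$ so that $\zeta\ge1$. If $\psi=m\epsilon^2$, take $Z=\mathbf 1\{\hat\mu<\epsilon/2\}$, using Lemma A.2 with $t=\epsilon/3$. Both statistics have Type I.

Otherwise $\psi=r(\epsilon/b)^\beta>\max\{2,m\epsilon^2\}$. Then $\epsilon\le b$, since either $b=1$ or $m\epsilon^2=r(\epsilon/b)^2$. Consequently $2<\psi\le r\le\kappa$, so $a<1$. In the fixed design we also have $m\ge r>2$. Split the data into two independent samples of size $n\ge m/3$.

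**Locate the gain.** Let $t=\min\{1,14b\}$, so that $\epsilon\le b\le t$. The first sample gives $\hat\mu$ with
$$\Pr(|\hat\mu-\mu|>t)\le e^{1-\kappa}.\tag{3}$$
For $t=1$, take $\hat\mu=0$. For $t<1$, we have $nt^2/64\ge196\kappa/192$, and Lemma A.2 applies.

**Estimate a polynomial.** Take $f$ from Lemma A.3 with $q=\lfloor r/60\rfloor$, and form $\hat f$ from the second sample. If $|\mu|\le3t$, Cauchy's estimate gives $|f^{(i)}(\mu)|/i!\le13^qt^{-i}$. Lemma A.1 then yields
$$\mathbb E\hat f^2\le(q+1)169^q\max\Big\{1,\frac q{nt^2}\Big\}^q\le338^q\max\Big\{1,\frac r{mb^2}\Big\}^q.$$
We have $r=mb^2$ except in the random design with $m<\kappa$. In that case the last factor is at most $(\kappa/m)^{r/60}\le e^{\kappa/60}$. Since $(1+\log338)/60<1/8$, in all cases
$$\mathbb E\hat f^2\le e^{\kappa/8}\qquad\text{when }|\mu|\le3t.\tag{4}$$

**Combine.** Set $Z=1$ if $\hat\mu<-2t$, and $Z=0$ if $\hat\mu>2t$. Otherwise let $Z$ be $\hat f$ clipped to $[-e^{\kappa/4},e^{\kappa/4}]$.

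Condition on a first sample with $|\hat\mu-\mu|\le t$. In the first two cases $Z=I_-=I_+$. In the third, $|\mu|\le3t$, and by (4) clipping changes the mean by at most $e^{-\kappa/4}\mathbb E\hat f^2\le e^{-\kappa/8}$. So the required bounds on the mean hold conditionally, with error $\xi+e^{-\kappa/8}$. By (3), the remaining first samples add an error of at most $2e^{1-3\kappa/4}$.

Finally, $a\operatorname{Var}Z\le e^{1-\kappa}e^{\kappa/2}$. Because $\kappa\ge\psi$ and $q(\epsilon/t)^\beta\ge\psi/840-1$, the total error in the mean and this variance term are both at most $\zeta$ for suitable $C_1,c_1$. ∎

**Proof of part 1.** We may assume $C\epsilon\le1$, since otherwise both tasks are trivial. Let $\theta=\alpha/205$ and write $\psi_j=\psi_j(\epsilon)$.

Set $Z_j=0$ for groups with $\psi_j<0.1$. Their values $a_j$ sum to at most $e^{0.1}/2<0.56$. Each therefore has $a_j=w_j/\delta$, and their total share is at most $0.56\delta$.

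For every other group, apply Lemma C.1 at gain $C\epsilon$. We have $\psi_j(C\epsilon)\ge\sqrt C\,\psi_j$ and $\psi_j\ge0.1$. For all $C$ large enough in terms of $\theta$, this gives $\zeta_j\le\theta e^{-\psi_j}$, and hence $\sum_ja_j\zeta_j\le\theta/2$. Let $\hat W=\sum_jw_jZ_j$.

By Markov's inequality, the Type I groups whose statistics err have $\sum a_j<0.1$, except with probability $5\theta$. Their total share is then below $0.1\delta$.

For Type II groups, $w_j=\delta a_j$. The sum $\sum a_jZ_j$ over these groups has variance at most $\theta/2$, and the errors in the bounds on its mean total at most $\theta/2<0.05$. It lies within $0.05$ of its mean except with probability $200\theta$.

Thus, with probability at least $1-\alpha$,
$$\hat W\ge W_0-0.76\delta,\qquad \hat W\le W_{C\epsilon}+0.2\delta.$$
The first bound applies to every population. The second applies to every population when $\beta=1$, which solves measurement. When $\beta=1/2$ it applies under $H_1$, where $W_{C\epsilon}=0$. Rejecting $H_0$ when $\hat W\le0.2\delta$ therefore solves certification. ∎

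### C.2 Lower bound

Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is subadditive over products and satisfies $\mathrm{TV}^2\le\mathsf H^2\le\min\{2\,\mathrm{TV},\chi^2\}$.

**Lemma C.2.** *Let $\theta\in(0,1/5]$, let $C$ be large enough in terms of $\theta$, and put $\epsilon'=\epsilon/C$ and $\psi=\psi(\epsilon)$. Each group admits priors $\nu_0,\nu_1$ on $[-1,-\epsilon']\cup[\epsilon',1]$ such that, with $p_i=\nu_i([-1,-\epsilon'])$ and $\Delta=p_0-p_1$:*

1. *$\Delta\ge\min\{1-\theta,\;e^{-\psi}/\theta\}$;*
2. *$\mathsf H^2(Q_{\nu_0},Q_{\nu_1})\le\theta ae^{-\psi}$;*
3. *either $p_1=0$, or $\beta=1$ and $a<\Delta$.*

*Proof.* **Case $a\ge e^{-\psi/2}$.** Let $\nu_1$ be the point mass at $\epsilon'$. Obtain $\nu_0$ by moving mass $\Delta=\min\{1,e^{-\psi}/\theta\}$ to $-\epsilon'$. Claims 1 and 3 are immediate.

For one draw, the $\chi^2$ divergence between the coins with means $\pm\epsilon'$ is $4\epsilon'^2/(1-\epsilon'^2)\le5\epsilon'^2$. Since $m\epsilon^2\le\psi$, in either design
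$$\mathsf H^2\le\Delta^2\big(e^{5\psi/C^2}-1\big)\le\frac{e^{-2\psi}}{\theta^2}\cdot\frac{10}{C^2}e^{\psi/2}\le\frac{10}{\theta^2C^2}\,ae^{-\psi}.$$
The middle step uses convexity of the exponential. Claim 2 follows for large $C$.

**Case $a<e^{-\psi/2}$.** Now $\psi<2\kappa$. Since $m\epsilon^2\le\psi$, this gives $\epsilon\le2b$, and so $\epsilon'\le b/8$ for $C\ge16$. Let $q=\lfloor Ar\rfloor$, with $A=A(\theta)\ge1$ chosen below.

For $\beta=1/2$, use Lemma A.4(1) with $(x_0,u,v)=(-\epsilon',\epsilon',b)$, which has $p_1=0$. For $\beta=1$, use Lemma A.4(2) with $(u,v)=(\epsilon',b)$. We have $\operatorname{sech}^2x\ge e^{-2x}$ for $x\ge0$, and $\operatorname{artanh}x\le2x$ for $0\le x\le1/2$. In both cases, therefore,
$$\Delta\ge e^{-6q(\epsilon'/b)^\beta}\ge e^{-s\psi},\qquad s=6A/\sqrt C.\tag{5}$$

In the fixed design with $m<\kappa$, we have $q\ge m$, so the data laws coincide. In the other cases put $z=e\kappa/(mb^2)\ge e$, for which $r=\kappa/\log z$. Lemma A.5 gives
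$$\mathrm{TV}^2\le z^{-(q+1)}e^{zmb^2}\le e^{-(A-e)\kappa}.$$
As $\kappa\ge1$, we can fix $A$ so that $\mathsf H^2\le2\,\mathrm{TV}\le\theta e^{-3\kappa}\le\theta ae^{-\psi}$. This is claim 2.

Now take $C$ large enough that $s\le1/2$ and $2s\log(1/\theta)\le\theta$. By (5), $\Delta\ge e^{-\psi/2}>a$, which gives claim 3. If $\psi\le2\log(1/\theta)$, then $\Delta\ge1-\theta$. Otherwise $\Delta\ge e^{-\psi/2}\ge e^{-\psi}/\theta$. This is claim 1. ∎

**Proof of part 2.** Apply Lemma C.2 to every group. Divide the groups into two classes according to whether $\Delta_j\ge1-\theta$. One class contributes more than $1/4$ to $\Lambda$. Each term of $\Lambda$ is at most $1$, so this class has a subset $\mathcal J$ with
$$\tfrac14<\sum_{j\in\mathcal J}a_je^{-\psi_j}\le\tfrac54.$$

For $i\in\{0,1\}$, let prior $i$ draw $\mu_j$ independently from that group's $\nu_i$ on $\mathcal J$, and set $\mu_j=\epsilon'$ elsewhere. By claim 2, the two data laws have total variation distance at most $\sqrt{5\theta/4}$.

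Let $Y=\sum_{\mathcal J}a_j\mathbf 1\{\mu_j<0\}$ and $D=\mathbb E_0Y-\mathbb E_1Y=\sum_{\mathcal J}a_j\Delta_j$. We claim that
$$D\ge1/5,\qquad \operatorname{Var}_iY\le4\theta D^2\quad(i=0,1).\tag{6}$$

- If $\Delta_j\ge1-\theta$ on $\mathcal J$, then $D\ge(1-\theta)\sum_{\mathcal J}a_j\ge1/5$. Each indicator has variance at most $\theta$, so $\operatorname{Var}_iY\le\theta(\sum_{\mathcal J}a_j)^2\le4\theta D^2$.
- Otherwise claim 1 gives $D\ge1/(4\theta)$. By claim 3, the $j$th summand of $Y$ has variance at most $a_j\Delta_j$. Hence $\operatorname{Var}_iY\le D\le4\theta D^2$.

By (6), under either prior $Y$ lies within $D/4$ of its mean, except with probability $64\theta$. Under prior 0 we have $W_0\ge\delta Y$. Under prior 1, claim 3 shows that only groups with $a_j<1$ can be harmed, so $W_{\epsilon'}=\delta Y$. Outside the exceptional events,
$$W_0\ge\delta(\mathbb E_1Y+3D/4)\ \text{ under prior 0},\qquad W_{\epsilon'}\le\delta(\mathbb E_1Y+D/4)\ \text{ under prior 1}.$$

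For certification, prior 1 is supported on $\gamma\ge\epsilon'$, and the first inequality gives $W_0\ge\delta/25$. For measurement, the two bounds differ by at least $\delta/10$, so an estimate with tolerance $\delta/25$ identifies the prior. In both cases,
$$P_e(\epsilon',\delta/25)\ge\tfrac12\big(1-\sqrt{5\theta/4}-128\theta\big).$$
This is at least $1/2-\alpha$ for small $\theta$. ∎

## D Limits on Attributes and Sample Size

We use Theorem 5.1 with $\alpha=1/5$. In the fixed design,
$$\psi(\epsilon)=\max\Big\{m\epsilon^2,\;\min\big\{m\epsilon^\beta,\;(m\epsilon^2)^{\beta/2}\kappa^{1-\beta/2}\big\}\Big\}.$$
Solving for $m$ shows that, for $\ell>0$,
$$\psi(\epsilon)\ge\ell\iff m\ge\max\Big\{\frac\ell{\epsilon^\beta},\;\frac\ell{\epsilon^2}\min\{1,\ell/\kappa\}^{2/\beta-1}\Big\}.\tag{7}$$

### D.1 Proof for Corollary 5.2

Here $\Lambda=e^{-\psi}/\delta$ and $\kappa=1+\log(\delta d)$. So $\Lambda\le1/2$ exactly when $\psi\ge\ell=\log(2/\delta)$. Since $\kappa+\ell=1+\log(2d)\asymp k$, we have $\min\{1,\ell/\kappa\}\asymp L/k$. The threshold in (7) is therefore of order
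$$L\epsilon^{-\beta}+L\epsilon^{-2}(L/k)^{2/\beta-1}.$$
Apply part 1 of Theorem 5.1 at $(\epsilon/C,\delta)$ and part 2 at $(C\epsilon,25\delta)$. These substitutions change the expression only by constant factors. ∎

### D.2 Proof for Corollary 5.3

**Upper bound.** Put $\epsilon'=\epsilon/C$, and suppose that $m_0=\delta N/(2d)\ge A/(\epsilon'^2k^3)$ for a large absolute constant $A$.

Under $H_0$, the groups left out form a fixed set of share at least $\delta$. They contain at least a fraction $\delta/2$ of the sample, except with probability $e^{-\delta N/8}\le1/20$. Condition on the counts, and use the fixed design on the observed groups with shares $m_j/N$ and tolerance $\delta/2$. It suffices to show that each term of $\Lambda(\epsilon',\delta/2)$ is at most $1/(2d)$.

Write $x=m_j/m_0$, so that $a_j\le x/d$. The claim is immediate for $x\le1/2$. Otherwise put $\ell=\log(2x)$. Then $\kappa_j+\ell\ge k/2$, so $\min\{1,\ell/\kappa_j\}\le4\ell/k$. Also $\epsilon'\le k^{-2}$ implies $\epsilon'^{-1/2}\le1/(\epsilon'^2k^3)$.

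By (7), $\psi_j(\epsilon')\ge\ell$ provided $Ax\ge\max\{\ell,64\ell^4\}$. This holds for all $x>1/2$ when $A$ is large, and it gives $a_je^{-\psi_j(\epsilon')}\le1/(2d)$.

**Lower bound.** Give $d/2$ groups a share $50\delta/d$ each, and divide the remainder among the others. Use the random design with $m_j=N'w_j$, choosing $N'$ so that the first $d/2$ groups have $m=1/(16C^2\epsilon^2k^3)$. Then $N'\asymp d/(\delta\epsilon^2k^3)$.

At tolerance $25\delta$, these groups have $a=2/d$ and $\kappa\le k$. For $\epsilon_0\le1/(4C)$,
$$\psi(C\epsilon)\le\max\Big\{mC^2\epsilon^2,\;k\sqrt{C\epsilon},\;(mC^2\epsilon^2)^{1/4}k^{3/4}\Big\}\le\tfrac12.$$
Hence $\Lambda(C\epsilon,25\delta)\ge e^{-1/2}>1/2$. Every audit has error at least $3/10$, even if it knows the shares.

An audit for at most $N'/2$ independent individuals can be run on this Poisson sample, except with probability $e^{-N'/8}$. For small $\epsilon_0$ that probability is below $1/20$. No such audit can therefore have error at most $1/4$. ∎
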